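# Clusterwise functional linear regression from a random partition: one run can beat the global minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusterwise functional linear regression is defined by a minimization over partitions, but it is computed by a K-means type algorithm started from a random partition. We ask whether the two give the same answer. We study two fitted groups and least-squares loss, with fully observed Gaussian curves, Gaussian errors and true groups that share an intercept. The number $m$ of principal components grows at the usual rate under standard smoothness conditions. For two equally likely groups and any fixed positive signal level, one run of the algorithm attains the Bayes misclassification rate, and a scalar correction of its slopes attains the Hall–Horowitz rate. Below a positive signal level, the global minimizer instead gives both groups the same limiting slope and classifies no better than chance. For a signal level $\rho$ with $m\rho^2/\log m\to\kappa<\infty$, and any number of groups with collinear slopes, a run finds the direction of heterogeneity with limiting probability $P(\chi_1^2\le3\kappa)$. Keeping the best of $J$ runs lowers this probability to its $J$th power.

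*Keywords:* Alternating minimization; Random initialization; Subgroup analysis

## 1. Introduction

The effect of a functional predictor on a scalar response may differ between unobserved subgroups. Li et al. (2021) proposed to find such subgroups by projecting the curves on their leading principal components and minimizing a clusterwise loss. Their computation splits the subjects at random and then alternates between fitting and reassignment. Their theory treats the output as the minimizer of the loss. In this paper we ask what the algorithm actually returns, and whether an exact minimizer would be preferable.

We consider the model
$$Y_i=\mu+\langle X_i,\beta+\rho S_i\delta\rangle+\sigma\epsilon_i,\qquad \sigma^2=1-\rho^2,\qquad E\langle X_i,\delta\rangle^2=1, \tag{1}$$
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathcal T)$. The unobserved variable $S_i$ takes one value for each group and has mean zero and variance one. Thus $\rho^2$ is the share of the variance around the average regression that is due to heterogeneity. We call the model *balanced* if $P(S_i=\pm1)=1/2$. The first simulation of Li et al. (2021) likewise uses two equal groups with a common intercept.

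Clusterwise regression goes back to Späth (1979). Local minima are usually regarded as a nuisance, and exact algorithms have been developed to avoid them (Carbonneau et al., 2011). Bryant and Williamson (1978) showed that hard assignment causes asymptotic bias. Brusco et al. (2008) warned that the loss can be reduced simply by clustering the response.

The closest convergence results concern the symmetric mixture of two regressions. Kwon et al. (2019) proved global convergence of EM. Chandrasekher et al. (2023) proved that randomly initialized alternating minimization finds the true direction in logarithmically many steps, although its length is inconsistent. These analyses allow a much larger dimension relative to the sample size than ours. However, they use fresh data at every step, constrain the two lines to be negatives of each other, and fit no intercepts. This excludes the competing solution studied here, in which the two lines are parallel. Zhang (2020) dispensed with fresh data in the related problem of phase retrieval.

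We analyze the least-squares algorithm with two unconstrained lines, estimated principal components and a single sample. Under the Gaussian and smoothness assumptions of Section 3, we make three contributions. First, we determine which of two partitions the algorithm reaches, with what probability, and after how many iterations. This covers balanced models, and unbalanced models with weak signals. Second, we show in the balanced model that a single run is asymptotically a Bayes classifier for every fixed $\rho\in(0,1)$. The global minimizer is strictly worse for $0<\rho<0.695$, and it is no better than chance for small $\rho$. Third, in the same setting, we correct the slopes from a single run so that they converge at the rate of Hall and Horowitz (2007).

Section 2 describes the estimators, Section 3 states the results, Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

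## 2. Estimation

Let $(\hat\lambda_j,\hat\psi_j)$ be the eigenpairs of the sample covariance operator, and let $\hat\Pi$ be the projection on the span of $\hat\psi_1,\dots,\hat\psi_m$. For $f_\pm(X)=\mu_\pm+\langle X,\beta_\pm\rangle$ with $\beta_\pm$ in this span, the loss is
$$Q_n(f_+,f_-)=\frac1n\sum_{i=1}^n\min_\pm\{Y_i-f_\pm(X_i)\}^2. \tag{2}$$
We write a partition as $\ell\in\{\pm1\}^n$ and put $\operatorname{sgn}0=1$. The algorithm is as follows.

1. Draw the labels $\ell^{(0)}_i$ as independent fair signs, independently of the data.
2. Given $\ell^{(k)}$, fit $f_\pm$ by least squares on $\{i:\ell_i^{(k)}=\pm1\}$.
3. Assign each subject to the nearer line:
$$\ell_i^{(k+1)}=\operatorname{sgn}\Big\{Y_i-\frac{f_+(X_i)+f_-(X_i)}2\Big\}\operatorname{sgn}\{f_+(X_i)-f_-(X_i)\}.$$
4. Repeat steps 2 and 3 until no label changes.

Denote the final partition, slopes and loss by $\hat\ell$, $\hat\beta_\pm$ and $\hat Q$. Let $\tilde\beta_\pm$ be the slopes of any global minimizer of (2), and let $\tilde\ell$ be the partition that step 3 assigns to it.

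To correct the slopes, we use the increasing function
$$\Gamma(\rho)=\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big),\qquad 0\le\rho\le1.$$
Let $\hat Q_1$ be the mean squared residual of the one-group fit. Let $\hat\Gamma$ be $(1-\hat Q/\hat Q_1)^{1/2}$, truncated to $[2/\pi,1]$. The corrected slopes are
$$\check\beta_\pm=\frac{\hat\beta_++\hat\beta_-}2\pm\frac{\Gamma^{-1}(\hat\Gamma)}{\hat\Gamma}\cdot\frac{\hat\beta_+-\hat\beta_-}2 .$$
All these procedures are scale equivariant, so the normalization $\rho^2+\sigma^2=1$ loses no generality.

## 3. Theoretical results

We allow $\rho=\rho_n\ge0$ to depend on $n$, with $\sup_n\rho_n<1$. Let $(\lambda_j,\psi_j)$ be the eigenpairs of the covariance operator of $X$.

**Assumption 1.** The triples $(X_i,S_i,\epsilon_i)$ are independent and identically distributed, with independent components. The curve $X_i$ is centered, Gaussian and fully observed, $\epsilon_i\sim N(0,1)$, and $S_i$ takes finitely many values.

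**Assumption 2.** For some $a>1$ and $b>a/2+1$, we have $\lambda_j\asymp j^{-a}$, $\lambda_j-\lambda_{j+1}\ge C^{-1}j^{-a-1}$ and $|\langle\beta,\psi_j\rangle|+|\langle\delta,\psi_j\rangle|\le Cj^{-b}$. Moreover, $m\asymp n^{1/(a+2b)}$.

**Assumption 3.** Either the model is balanced, or $\rho_n=o(m^{-3/8})$.

Assumption 2 is the smoothness condition and truncation level of Li et al. (2021). We write $\omega_n=n^{-(2b-1)/(2a+4b)}$, which is the minimax rate for a single group (Hall and Horowitz, 2007). The second option in Assumption 3 allows any number of groups in any proportions.

Put $R_i=Y_i-\mu-\langle X_i,\beta\rangle$, and define the *crossing* and *parallel* partitions
$$\ell_i^\times=\operatorname{sgn}(R_i)\operatorname{sgn}\langle X_i,\delta\rangle,\qquad \ell_i^\parallel=\operatorname{sgn}(R_i).$$
Let $\operatorname{dist}(\ell,\ell')=\frac12(1-|n^{-1}\sum_i\ell_i\ell_i'|)$ be the fraction of disagreements after matching the labels. In the balanced model, $\ell^\times$ is the Bayes rule and has error $\arccos(\rho)/\pi$. The partition $\ell^\parallel$ is then independent of the true labels, because $R_i$ is $N(0,1)$ in both groups.

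**Theorem 1.** *Suppose Assumptions 1–3 hold and $m\rho^2/\log m\to\kappa\in[0,\infty]$. Put $p_\kappa=P(\chi_1^2\le3\kappa)$ and fix $\alpha\in(0,1/2)$. There are random variables $g_n$, converging in law to $N(0,1)$, for which the following holds. Define*
$$\tau_\times=\frac{\log m}{2\log(1+\rho^2)},\qquad \tau_\parallel=\frac{3m}{2g_n^2},$$
*and let $\ell^*$ be $\ell^\times$ if $\tau_\times<\tau_\parallel$ and $\ell^\parallel$ otherwise.*

*(i) We have $\operatorname{dist}(\hat\ell,\ell^*)\to0$ in probability, and $P(\tau_\times<\tau_\parallel)\to p_\kappa$.*

*(ii) Let $N$ be the first iteration at which the partition is within distance $\alpha$ of $\ell^\times$ or $\ell^\parallel$. Then $N/\min(\tau_\times,\tau_\parallel)\to1$ in probability.*

*(iii) Among a fixed number $J$ of independent runs, the one with the smallest loss ends within distance $\alpha$ of $\ell^\times$ with probability tending to $p_\kappa^J$.*

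Theorem 1 describes a race. After the first fit, $f_+-f_-$ points in an almost uniformly random direction in standardized coordinates. Its intercept coordinate $t$ and its coordinate $v$ along $\delta$ are both of order $m^{-1/2}$. They then evolve approximately as
$$t\mapsto t+t^3/3,\qquad v\mapsto(1+\rho^2)v,$$
and the first to reach constant size decides the outcome. Such differences in escape times underlie the information exponent of Ben Arous et al. (2021). The intercept here plays the role of the binary direction among Gaussian inputs studied by Ricci et al. (2025).

Two consequences are unusual. Additional principal components help even when they carry almost no signal, since doubling $m$ doubles $\kappa$. Additional starts do harm when $0<\kappa<\infty$. When $\rho\to0$, individual subjects cannot be classified, and reaching $\ell^\times$ means recovering the direction of the index $\langle X,\delta\rangle$.

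**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) There is an absolute constant $\rho_0>0$ such that $\operatorname{dist}(\tilde\ell,\ell^\parallel)\to0$ in probability whenever $\rho_n\le\rho_0$. If the model is also balanced, then $\operatorname{dist}(\tilde\ell,S)\to1/2$ in probability and $\|\tilde\beta_\pm-\beta\|=O_p(\omega_n)$.*

*(ii) Let $\rho_*=0.695\ldots$ solve $\Gamma(\rho_*)^2=2/\pi$. In the balanced model with fixed $\rho\in(0,\rho_*)$, there is $s>0$ such that $P\{\operatorname{dist}(\tilde\ell,S)>\arccos(\rho)/\pi+s\}\to1$.*

For small fixed $\rho>0$, the exact minimizer therefore erases the difference between the slopes altogether. In particular, the consistency asserted in Theorem 2 of Li et al. (2021) fails in this model with fully observed curves. The next theorem recovers the asserted rate for the slopes from a single run.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the model is balanced and $\rho\in(0,1)$ is fixed. Then $\operatorname{dist}(\hat\ell,S)\to\arccos(\rho)/\pi$ in probability. Up to an exchange of labels,*
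$$\|\hat\beta_\pm-(\beta\pm\Gamma(\rho)\delta)\|=O_p(\omega_n),\qquad \|\check\beta_\pm-(\beta\pm\rho\delta)\|=O_p(\omega_n).$$

## 4. Examples

The following values are evaluations of the limits above, not simulation results.

**Example 1.** Without subgroups, $\rho=0$ and $N/m$ converges in law to $3/(2\chi^2_1)$. This limit has median $3.30$ and infinite mean. In the balanced model with fixed $\rho>0$, $N$ is only of order $\log m$.

**Example 2.** For weak signals, the limiting probabilities of reaching the crossing partition are as follows.

| $\kappa$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| One run | 0.416 | 0.779 | 0.917 | 0.986 |
| Best of ten runs | 0.000 | 0.083 | 0.419 | 0.866 |
| Global minimizer | 0 | 0 | 0 | 0 |

## 5. Discussion

In model (1), the random start is part of the statistical method, and a smaller loss need not indicate a better partition. Our proofs use the common intercept, the Gaussian distributions and the squared loss. They do not cover robust losses, noisy curves or more than two fitted groups. The constant $\rho_0$ comes from a compactness argument, and we have not determined whether Theorem 2(i) extends up to $\rho_*$.

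## Appendix. Proofs

Put $\eta=(m/n)^{1/2}$. Let $\zeta=0$ in the balanced case and $\zeta=\rho$ otherwise. Since $a+2b>4$,
$$\vartheta:=\eta+\zeta^4=o(m^{-3/2}).$$
We write $P_n$ for the sample average, $\|\cdot\|_n$ for the empirical $L^2$ norm, and $\phi,\Phi$ for the standard normal density and distribution function. Errors in vectors and matrices are measured in the Euclidean and operator norms.

### A.1. Reduction to a Gaussian design

**Lemma 1.** *On an enlarged probability space there are independent $Z_i\sim N(0,I_{m+2})$, independent of all $(S_i,\epsilon_i)$ and of the initial labels, with the following properties. Write $x_i=(1,Z_{i1},\dots,Z_{im})$ and $x_i^+=(1,Z_i)$.*

*(a) The design $(x_i)$ has the same column space as the constant and the first $m$ empirical scores.*

*(b) There are $u,u'$ with $|u|+|u'|=O_p(\eta)$ such that $\langle X_i,\delta\rangle=Z_{i1}+u\cdot x_i^+$ and $\langle X_i,\beta-\hat\Pi\beta\rangle=u'\cdot x_i^+$ for all $i$.*

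*(c) For $\gamma\in\{\beta,\delta\}$, $\|\gamma-\hat\Pi\gamma\|=O_p(\omega_n)$ and $\|\langle X,\gamma-\hat\Pi\gamma\rangle\|_n=O_p(\eta)$. Also $\eta\hat\lambda_m^{-1/2}=O_p(\omega_n)$.*

*Proof.* Under Assumptions 1 and 2, Theorem 1 of Hall and Horowitz (2007) states that the principal component estimator of a single slope has $L^2$ error $O_p(\omega_n)$. For the noiseless response $\langle X_i,\gamma\rangle$, this estimator is $\hat\Pi\gamma$.

By Ky Fan's inequality, $E\sum_{j>m/2}\hat\lambda_j\le\sum_{j>m/2}\lambda_j$, so $\hat\lambda_{m+1}=O_p(m^{-a})$. The vector $W_\gamma=(\langle X_i-\bar X,\gamma-\hat\Pi\gamma\rangle)_i$ is orthogonal to the constant and the scores, and
$$\|W_\gamma\|_n^2\le\hat\lambda_{m+1}\|\gamma-\hat\Pi\gamma\|^2=O_p(m^{1-a-2b})=O_p(\eta^2).$$
Also $\|\bar X\|=O_p(n^{-1/2})$. The sample covariance of the first $m$ standardized population scores is $I+o_p(1)$. The min–max principle therefore gives $\hat\lambda_m\ge\lambda_m/2$ with probability tending to one. This proves (c).

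Choose measurably an orthonormal frame $U_1,\dots,U_{m+2}$ in $\mathbf 1^\perp\subset\mathbb R^n$ as follows. The vector $U_1$ points along $(\langle X_i-\bar X,\hat\Pi\delta\rangle)_i$, the first $m$ vectors span the scores, and the span of the frame contains $W_\beta$ and $W_\delta$. Apply to both the curves and the frame an independent Haar orthogonal $n\times n$ matrix that fixes $\mathbf 1$. This preserves the law of the curves, their sample mean and covariance, and the three properties of the frame. It also makes the frame uniformly distributed.

Gram–Schmidt applied to the centered columns of an $n\times(m+2)$ standard Gaussian matrix also gives a uniform frame. Draw $(Z_i)$ from the conditional law of this matrix given that its frame is $U$. Then (a) holds.

The sample mean and variance of $\langle X_i,\delta\rangle$, and those of $Z_{i1}$, are within $O_p(n^{-1/2})$ of $0$ and $1$. Hence both vectors are within $O_p(\eta)$ of $\sqrt nU_1$ in $\|\cdot\|_n$. The vectors in (b) lie in the column space of $(x_i^+)$, whose normalized Gram matrix is $I+o_p(1)$. This proves (b). ∎

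By regression equivariance, we may subtract $\mu+\langle X_i,\hat\Pi\beta\rangle$ from $Y_i$. The response becomes
$$y=y^\circ+\Delta,\qquad y^\circ=\rho SZ_1+\sigma\epsilon,\qquad \Delta=(u'+\rho Su)\cdot x^+,$$
where $Z_1$ now denotes the first coordinate of a generic $Z$. We write the fitted lines as $(c\pm d)\cdot x$ and put $\theta=d/|d|$. The coordinate vectors of the intercept and of $Z_1$ are $e_0$ and $e_1$. For a partition $\ell$, the least-squares fit $(c',d')$ solves
$$Ac'+Bd'=q_0,\qquad Bc'+Ad'=q_1, \tag{3}$$
where $A=P_nxx^\top$, $B=P_n\ell xx^\top$, $q_0=P_nyx$ and $q_1=P_n\ell yx$. Its mean squared residual is $P_ny^2-q_0\cdot c'-q_1\cdot d'$.

**Lemma 2.** *Let $\Xi=(x^+,Sx^+,\epsilon)$, and let $\mathcal L$ be the class of functions $\operatorname{sgn}(z_1\cdot\Xi)\operatorname{sgn}(z_2\cdot\Xi)$. Then*
$$\sup_{\ell\in\mathcal L}\|P_n\ell\,\Xi\Xi^\top-E\ell\,\Xi\Xi^\top\|=O_p(\eta).$$

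*Proof.* The class $\mathcal L$ has VC dimension $O(m)$. For a fixed unit vector $z$, the class $\{\ell(z\cdot\Xi)^2\}$ has an envelope with bounded subexponential norm. The uniform entropy bound (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) shows that its maximal deviation $D_z$ satisfies $ED_z\le C\eta$. Theorem 4 of Adamczak (2008) gives
$$P(D_z>2ED_z+s)\le e^{-ns^2/C}+3e^{-ns/(C\log n)}.$$
Take $s$ to be a large multiple of $\eta$, and note that $n\eta/\log n\gg m$. A union bound over a $1/4$-net of the unit sphere, with at most $9^{2m+7}$ points, completes the proof. ∎

From now on we work on an event, of probability arbitrarily close to one, on which the $O_p$ bounds hold with fixed constants. Expectations refer to a fresh copy of $\Xi$, with $u,u',c,d$ held fixed. All bounds are uniform over iterations.

### A.2. One iteration

Let $H(s)=E|s+\sigma\epsilon|$, and define
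$$T(\theta)=E[H(\rho Z_1)\operatorname{sgn}(\theta\cdot x)\,x],\qquad M(\theta)=E[H''(\rho Z_1)\operatorname{sgn}(\theta\cdot x)(T(\theta)\cdot x)\,xx^\top].$$

**Lemma 3.** *If $|c|$ is below a small constant and $n$ is large, the next fit is unique and satisfies*
$$d'=T(\theta)+O(\vartheta+|c|^2),\qquad c'=M(\theta)c+O(\eta+\zeta^3+|c|^2).$$
*Its mean squared residual is $1-|T(\theta)|^2+O(\vartheta+|c|^2)$. The small constant and the constants multiplying $|c|^2$ depend only on an upper bound for $\rho$.*

*Proof.* Here $\ell=\operatorname{sgn}(y-c\cdot x)\operatorname{sgn}(\theta\cdot x)$ belongs to $\mathcal L$. With $s=\rho SZ_1+\Delta-c\cdot x$,
$$E[\ell\mid S,Z]=\operatorname{sgn}(\theta\cdot x)H'(s),\qquad E[\ell y\mid S,Z]=\operatorname{sgn}(\theta\cdot x)\{H(s)+(c\cdot x)H'(s)\}.$$
Each derivative of $H$ is bounded. Up to errors $O(|\Delta|+(c\cdot x)^2)$, we may thus replace $H'(s)$ in the first formula by $H'(\rho SZ_1)-(c\cdot x)H''(\rho SZ_1)$, and the braces in the second by $H(\rho SZ_1)$.

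Since $H$ is even, $ES=0$ and $ES^2=1$, averaging over $S$ gives
$$E_SH^{(j)}(\rho SZ_1)=H^{(j)}(\rho Z_1)+O(\zeta^4Z_1^4)\quad(j=0,2),\qquad E_SH'(\rho SZ_1)=O(\zeta^3|Z_1|^3).$$
Lemma 2 and Hölder's inequality now yield $A=I+O(\eta)$, $q_0=O(\eta)$, $P_ny^2=1+O(\eta)$, and
$$q_1=T(\theta)+O(\vartheta+|c|^2),$$
$$B=-E[H''(\rho Z_1)\operatorname{sgn}(\theta\cdot x)(c\cdot x)xx^\top]+O(\eta+\zeta^3+|c|^2).$$
Hence $A\pm B$ are close to $I$, $d'$ is bounded, and both $B$ and $c'$ are $O(\eta+\zeta^3+|c|)$. The second equation in (3) gives the formula for $d'$, and the first then gives the formula for $c'$. The mean squared residual follows by substitution. ∎

For $\theta\ne\pm e_0$, write $\theta$ as a positive multiple of $(t,\nu)$, where $t\in\mathbb R$ and $\nu$ is a unit vector in $\mathbb R^m$. Put $r=\rho\nu_1$ and $h_r(s)=E|rs+\sqrt{1-r^2}\,\epsilon|$.

**Lemma 4.** *(a) We have $T(\theta)=2\phi(t)h_r(t)\,\big(I_r(t),\ \nu+\Lambda\nu_1e_1\big)$, where*
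$$I_r(t)=\frac{\int_0^th_r\phi}{h_r(t)\phi(t)},\qquad \Lambda=\frac{\rho^2}{h_r(t)\phi(t)}\int_t^\infty\frac{2\Phi(rs/\sqrt{1-r^2})-1}{r}\,\phi(s)\,ds,$$
*and $\Lambda$ is extended continuously to $r=0$. For $|t|\le1$,*
$$|I_r(t)|\le I_0(|t|),\qquad I_r(t)=t+t^3\{\tfrac13+O(t^2+r^2)\},$$
$$\Lambda\asymp\rho^2,\qquad \Lambda=\rho^2\{1+O(t^2+r^2)\}.$$

*(b) We have $\|M(\theta)\|\le0.95$ if $|t|$ is below a small constant. The same bound holds for every $\theta$ if $\rho$ is below a small absolute constant.*

*Proof.* (a) Let $V=\sum_{j\le m}\nu_jZ_j$. Given $V=s$, the variable $\rho Z_1+\sigma\epsilon$ is $N(rs,1-r^2)$. The conditional means of $H(\rho Z_1)$ and $H'(\rho Z_1)$ are therefore the even function $h_r(s)$ and the odd function $2\Phi(rs/\sqrt{1-r^2})-1$.

The intercept coordinate of $T$ is $E[h_r(V)\operatorname{sgn}(t+V)]=2\int_0^th_r\phi$. By Gaussian integration by parts, its slope part is
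$$2\phi(t)h_r(t)\nu+\rho E[H'(\rho Z_1)\operatorname{sgn}(t+V)]e_1.$$
This gives the formula for $T$.

The function $h_r(s)$ is nondecreasing in $|s|$ and equals $h_r(0)+O(r^2s^2)$. Also $I_0(t)=\int_0^te^{(t^2-s^2)/2}ds=t+t^3/3+O(t^5)$. The claims on $I_r$ follow. Finally, the factor multiplying $\rho^2$ in $\Lambda$ is a positive smooth function of $(t,r)$, is even in each argument, and equals $1$ at the origin.

(b) We have $E[H''(\rho Z_1)F(Z)]=\sqrt{2/\pi}\,E_*F(Z)$, where under $E_*$ the variance of $Z_1$ is changed to $\sigma^2$. For a unit vector $z$, the Cauchy–Schwarz inequality gives
$$|z^\top Mz|\le E[H''(\rho Z_1)|T\cdot x|(z\cdot x)^2]\le\sqrt{2/\pi}\,\{E_*(T\cdot x)^2(z\cdot x)^2\}^{1/2}. \tag{4}$$

Suppose first that $t=0$, and put $\gamma=\arcsin r$. The identity $E[\operatorname{sgn}(\rho Z_1+\sigma\epsilon)\operatorname{sgn}V]=2\gamma/\pi$ gives
$$T(\theta)=\tfrac2\pi\,(0,\ \nu\cos\gamma+\rho\gamma e_1). \tag{5}$$
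This special case is the known population update for the symmetric model (see Chandrasekher et al., 2023). Under $E_*$, $V$ has standard deviation $\cos\gamma$, and $\rho Z_1$ has standard deviation $\rho\sigma\le1/2$. So $T\cdot x$ is a centered Gaussian variable with standard deviation at most $\frac2\pi(\cos^2\gamma+|\gamma|/2)$. The bracket is largest at $|\gamma|=\pi/12$, where it is below $1.07$. Hence (4) is at most $\sqrt{6/\pi}\cdot\frac2\pi\cdot1.07<0.942$.

Suppose next that $\rho=0$. Then $T\cdot x=\sqrt{2/\pi}\,(A_0+B_0V)$, with $A_0=2\Phi(t)-1$ and $B_0=2\phi(t)$; the case $\theta=\pm e_0$ corresponds to $t=\pm\infty$. Comparing the Gaussian measures of a square and its circumscribed disc gives $A_0^2\le1-e^{-t^2}$, that is, $A_0^2+\frac\pi2B_0^2\le1$. Let $z_0,z_1$ be the coefficients of $1$ and $V$ in $z\cdot x$. Then
$$\begin{aligned}E(A_0+B_0V)^2(z\cdot x)^2&=A_0^2+4A_0B_0z_0z_1+B_0^2(1+2z_1^2)\\&\le2A_0^2+B_0^2(1+2z_1^2+4z_0^2z_1^2)\le2A_0^2+\tfrac{13}4B_0^2\le\tfrac{13}{2\pi}.\end{aligned}$$
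Hence (4) is below $0.92$.

The middle term of (4) differs from its value at $t=0$ by $O(|t|)$, by (a). It differs from its value at $\rho=0$ by $O(\rho^2)$, because $H(\rho Z_1)$ and $H''(\rho Z_1)$ both equal $\sqrt{2/\pi}+O\{\rho^2(1+Z_1^2)\}$. This proves (b). ∎

### A.3. Proof of Theorem 1

In this subsection, a subscript $k$ on $c,d,\theta,t$ refers to the fit on $\ell^{(k)}$. We put $v=|\nu_1|$ and $w=(1-v^2)^{1/2}$, indexed in the same way.

*The first fit.* Bernstein's inequality and a net argument give $\|P_n\ell^{(0)}\Xi\Xi^\top\|=O_p(\eta)$. By (3), $c_0=O_p(\eta)$ and
$$\sqrt n\,d_0=n^{-1/2}\sum_i\ell_i^{(0)}y_i^\circ x_i+O_p(\sqrt n\,\eta^2).$$
The remainder tends to zero. The coordinates of the sum along $e_0$ and $e_1$ are uncorrelated, with variances $1$ and $1+2\rho^2$, and obey the central limit theorem. Given $\ell^{(0)}$ and the $y_i^\circ$, the other $m-1$ coordinates are independent $N(0,P_ny^{\circ2})$. Hence $n|d_0|^2/m\to1$ in probability.

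It follows that $g_n:=\sqrt m\,t_0$ converges in law to $N(0,1)$, and that $\sqrt m\,v_0$ and its reciprocal are $O_p(1)$. Moreover,
$$\frac{\tau_\times}{\tau_\parallel}=\frac{g_n^2}{3\kappa_n},\qquad\kappa_n=\frac{m\log(1+\rho^2)}{\log m}\to\kappa.$$
Thus $P(\tau_\times<\tau_\parallel)\to p_\kappa$. At an arbitrarily small cost in probability, we may assume that $|t_0|\asymp v_0\asymp m^{-1/2}$ and that $|\tau_\times/\tau_\parallel-1|\ge s$ for a fixed $s\in(0,1)$.

*The recursion.* As long as Lemma 4(b) applies, induction in Lemma 3 gives $c_k=O(\eta+\zeta^3)$, and hence $d_{k+1}=T(\theta_k)+O(\vartheta)$. It applies at every step below, since $t_k$ remains $o(1)$ in Case 1 and $\rho\to0$ in Case 2. For $|t|\le1$, Lemma 4(a) then gives
$$t'=\frac{I_r(t)}L+O(\vartheta),\qquad v'=\frac{1+\Lambda}L\,v+O(\vartheta),\qquad w'=\frac wL+O(\vartheta), \tag{6}$$
where $L^2=1+(2\Lambda+\Lambda^2)v^2$.

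*Case 1: $\tau_\times\le(1-s)\tau_\parallel$.* Here $\rho^2\ge C^{-1}\log m/m$, so $m^{-1}=o(\rho^2)$ and $\vartheta=o(\rho^2m^{-1/2})$.

Define $\bar t_0=|t_0|$ and $\bar t_{k+1}=I_0(\bar t_k)+C\vartheta$. This sequence increases, and it dominates $|t_k|$ while it is small. Since $\vartheta=o(\bar t_k^{\,3})$,
$$\bar t_{k+1}^{-2}=\bar t_k^{-2}-\tfrac23+O(\bar t_k^{\,2})+o(1).$$
Now $(1+s)\tau_\times\le(1-s^2)\cdot\frac32t_0^{-2}$. By induction, $\bar t_k^{-2}\ge s^2t_0^{-2}/2$ for all $k\le(1+s)\tau_\times$. So $|t_k|\le C_1m^{-1/2}$ throughout this period.

Fix a small $\xi>0$. During the same period, and while $v_0\le v\le\xi$, (6) gives
$$\log(v'/v)=\log(1+\rho^2)\{1+O(\xi^2)+o(1)\}.$$
Thus $v$ first exceeds $\xi$ at time $\tau_\times\{1+O(\xi^2)+o(1)\}$. Next,
$$(1+\Lambda)^2/L^2=1+(2\Lambda+\Lambda^2)w^2/L^2,$$
so $v'\ge(1+\rho^2/C_\xi)v$ as long as $w\ge\xi$. Hence $w$ falls below $\xi$ within $O(\rho^{-2})=o(\tau_\times)$ further steps. For small $\xi$, this happens before time $(1+s)\tau_\times$.

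On the set $\{w\le1/2,\ |t|\le C_1m^{-1/2}\}$ we have $L\ge1+\rho^2/C$ and $t^2=o(\rho^2)$. Therefore
$$|t'|\le(1-\rho^2/C)|t|+C\vartheta,\qquad w'\le(1-\rho^2/C)w+C\vartheta.$$
The set is thus invariant, and for all sufficiently large $k$,
$$\theta_k=\pm e_1+O(\vartheta/\rho^2)=\pm e_1+o(1). \tag{7}$$

*Case 2: $\tau_\times\ge(1+s)\tau_\parallel$.* Here $\rho^2=O(\log m/m)$. Put $k_*=(1+s/2)\tau_\parallel$. Then
$$k_*\vartheta=o(m^{-1/2}),\qquad k_*\rho^2\le\Big\{\frac{1+s/2}{1+s}+o(1)\Big\}\frac{\log m}2.$$
Take $\xi$ small in terms of $s$. While $k\le k_*$ and $|t|$ has not exceeded $\xi$, (6) gives
$$v_k\le\exp\{k_*\rho^2(1+C\xi^2)\}\,(v_0+Ck_*\vartheta)\le m^{-1/C}.$$
Consequently $L=1+o(1/m)$, and
$$|t'|=|t|+|t|^3\{\tfrac13+O(\xi^2)+o(1)\}\qquad\text{for }|t_0|\le|t|\le\xi.$$
So $t^{-2}$ decreases by $\frac23+O(\xi^2)+o(1)$ at each step. It follows that $|t|$ first exceeds $\xi$ at time $\tau_\parallel\{1+O(\xi^2)+o(1)\}<k_*$.

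At all later steps, $d_{k+1}$ is within $o(1)$ of the value of $T(\theta_k)$ at $\rho=0$, whose norm is bounded away from zero. At $\rho=0$, the update acts on $|\theta\cdot e_0|=|t|/\sqrt{1+t^2}$ through $t\mapsto I_0(t)$. This is a continuous increasing map of $[0,1]$ that lies strictly above the diagonal on $(0,1)$. Hence $|\theta_k\cdot e_0|$ passes any fixed level below one in $O(1)$ further steps, and stays above it. Thus $\theta_k=\pm e_0+o(1)$ for all sufficiently large $k$.

*Conclusion.* All the fits are unique, so the loss strictly decreases until the fit repeats. The algorithm therefore stops, and the statements for large $k$ apply to its output.

Both $R$ and $\langle X,\delta\rangle$ are linear in $\Xi$. By Lemma 2, $\operatorname{sgn}(y-c_k\cdot x)$ agrees with $\operatorname{sgn}R$, and $\operatorname{sgn}Z_1$ agrees with $\operatorname{sgn}\langle X,\delta\rangle$, on all but $o(n)$ subjects. Hence, uniformly in $k$,
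$$\operatorname{dist}(\ell^{(k+1)},\ell^\times)=\tfrac12-\tfrac12|E\operatorname{sgn}(\theta_k\cdot x)\operatorname{sgn}Z_1|+o(1),$$
$$\operatorname{dist}(\ell^{(k+1)},\ell^\parallel)=\tfrac12-\tfrac12|E\operatorname{sgn}(\theta_k\cdot x)|+o(1). \tag{8}$$
This proves (i). Both distances are $\frac12-O(\xi)+o(1)$ while $|t|,v\le\xi$. Since $\xi$ is arbitrarily small, the passage times above give (ii).

For (iii), the sums that define $g_n$ in different runs are uncorrelated. The $J$ variables $g_n$ are therefore asymptotically independent, and all runs reach $\ell^\times$ with probability tending to $p_\kappa^J$. This settles $\kappa=\infty$. If $\kappa<\infty$, Lemma 3 shows that the final loss is $1-4/\pi^2+o(1)$ in Case 1 and $1-2/\pi+o(1)$ in Case 2. The latter is smaller, so the selected run reaches $\ell^\times$ only if all runs do. ∎

### A.4. Proof of Theorem 2

Let $(c,d)$ be a global minimizer. It solves (3) for $\tilde\ell\in\mathcal L$, since otherwise refitting would lower (2). Comparison with the lines $\pm\sqrt{2/\pi}$ gives
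$$Q_n(c,d)\le1-2/\pi+o(1). \tag{9}$$

(i) Assume $\rho\le1/2$. We first bound $(c,d)$. Suppose that one group of $\tilde\ell$ has probability at most $\xi$. By Lemma 2 and Hölder's inequality, it contributes at most $C\sqrt\xi+o(1)$ to the explained mean square $P_ny^2-Q_n$. The other group has Gram matrix $I+O(\sqrt\xi)+o(1)$, and its cross moment with $y$ is $O(\sqrt\xi)+o(1)$. It therefore contributes $O(\xi)+o(1)$. This contradicts (9) for a small absolute $\xi$.

Both groups thus have probability above $\xi$. Since $P(|z\cdot x|\le s)\le Cs$ for all unit $z$, both Gram matrices are bounded below. So $|c|+|d|$ is bounded by an absolute constant.

On this bounded set, Lemma 2 gives $Q_n=F+O(\rho)+o(1)$, where
$$F(c,d)=E\min_\pm\{\epsilon-(c\pm d)\cdot x\}^2.$$
The standard normal law has the unique optimal two-point quantizer $\{\pm\sqrt{2/\pi}\}$, with loss $1-2/\pi$ (Graf and Luschgy, 2000, Theorem 5.1). Conditioning on $x$ shows that $F$ is minimized only at $c=0$, $d=\pm\sqrt{2/\pi}\,e_0$. By rotation invariance, $F$ reduces to a continuous function on $\mathbb R^3\times\mathbb R^3$ that does not depend on $m$. Compactness and (9) show that $|c|$ and $|\theta\mp e_0|$ are below any prescribed constant if $\rho_0$ is small and $n$ is large. We treat $\theta$ near $e_0$; the other case is the same.

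Lemma 3 now applies with $(c',d')=(c,d)$. With Lemma 4(b), it gives $c=O(\eta+\zeta^3)$, and then $d=T(\theta)+O(\vartheta)$. We have $T(e_0)=\sqrt{2/\pi}\,e_0$. For $\theta$ close enough to $e_0$, the Gaussian tail bound gives
$$|T(\theta)-T(e_0)|\le CP(\theta\cdot x<0)^{1/2}\le|\theta-e_0|/10.$$
Since $|\theta-e_0|\le3|d-T(e_0)|$, we conclude that $d=\sqrt{2/\pi}\,e_0+O(\vartheta)$. As in (8), $\operatorname{dist}(\tilde\ell,\ell^\parallel)\to0$.

In the balanced case, $\ell^\parallel$ is independent of $S$, so $\operatorname{dist}(\tilde\ell,S)\to1/2$. Also $\langle X_i,\tilde\beta_\pm-\hat\Pi\beta\rangle$ has sample standard deviation $O(\eta)$. Therefore $\|\tilde\beta_\pm-\hat\Pi\beta\|\le C\eta\hat\lambda_m^{-1/2}$, and Lemma 1(c) gives the rate.

(ii) Let $\ell^\circ$ be the rule $\tilde\ell$ with $y^\circ$ in place of $y$. The two rules differ with probability $O(\eta)$, and $P_n\tilde\ell S$ is an entry of the matrix in Lemma 2. Hence
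$$P_n\tilde\ell S=E[\ell^\circ\tanh(\rho y^\circ Z_1/\sigma^2)]+o(1).$$
The hyperbolic tangent has a fixed law with no atom at zero. Suppose that $\operatorname{dist}(\tilde\ell,S)\le\arccos(\rho)/\pi+s$. Then, up to sign, $\ell^\circ$ differs from $\operatorname{sgn}(y^\circ Z_1)$ with a probability that tends to zero as $s\to0$ and $n\to\infty$.

By Lemma 2 and Hölder's inequality, $B$ is then close to $0$, and $q_1$ is close to $\pm T(e_1)=\pm\Gamma(\rho)e_1$. So $Q_n(c,d)$ is close to $1-\Gamma(\rho)^2$, which exceeds $1-2/\pi$. For small $s$, this contradicts (9). ∎

### A.5. Proof of Theorem 3

Here $\kappa=\infty$, so Theorem 1(i) gives the misclassification rate. Since $\zeta=0$ and $\rho$ is fixed, (7) gives $\theta=\pm e_1+O(\eta)$ at the final fit. After an exchange of labels if needed, Lemma 3, Lemma 4(a) and (5) give
$$c=O(\eta),\qquad d=\Gamma(\rho)e_1+O(\eta),\qquad \hat Q=1-\Gamma(\rho)^2+O(\eta).$$
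By Lemma 1, $\langle X_i,\hat\beta_\pm-\hat\Pi(\beta\pm\Gamma(\rho)\delta)\rangle$ has sample standard deviation $O(\eta)$. Dividing by $\hat\lambda_m^{1/2}$ and using Lemma 1(c) proves the first rate.

Finally, $\hat Q_1=1+O(\eta)$, so $\hat\Gamma=\Gamma(\rho)+O(\eta)$. Since $\Gamma'(\rho)=\frac2\pi\arcsin\rho>0$, we also have $\Gamma^{-1}(\hat\Gamma)=\rho+O(\eta)$. The second rate follows because $\eta=O(\omega_n)$. ∎
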